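# A Short Proof That Minimal Tensor Approximations Preserve Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyrtyshnikov proved that if a tensor has a minimal canonical approximation in the Frobenius norm, then the factors of that approximation inherit the homogeneous linear constraints of the tensor in the corresponding directions. We prove this theorem, for real or complex tensors of any dimension and for any approximation rank, by comparing the approximation with a single other tensor. The proof needs no auxiliary lemma, only the choice of a basis and the orthogonal projection onto a subspace.

**AMS subject classifications:** 15A69, 15B05, 41A50

**Key words:** Tensors, slices, linear constraints, low rank approximation, canonical decomposition, multilevel matrices.

## 1. Introduction

When a structured matrix is approximated by a sum of Kronecker products, it is useful to know that the factors are structured too. Results of this kind were obtained in [10] for a single product, in [5] for banded two-level Toeplitz matrices, and in [8] for two-level matrices with general linear constraints. Tyrtyshnikov [9, Theorem 3.1] settled the case of any number of factors.

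In matrix terms, his theorem concerns a matrix $A$ whose blocks $a_{ij}$ obey a relation

$$\sum_{i,j=1}^{p}c_{ij}a_{ij}=0, \tag{1.1}$$

and an approximation

$$A\approx A_r=\sum_{t=1}^r U_t\otimes V_t\otimes\cdots\otimes W_t \tag{1.2}$$

with factors of prescribed orders, the order of $U_t$ being $p$. Suppose that no sum of $r$ such products is closer to $A$ in the Frobenius norm, and that no shorter sum is as close. Then the entries of each $U_t$ obey (1.1).

We know three ways to reach this conclusion. The first is the published proof. The other two can be assembled from standard facts, so we count them as known.

1. In [9], an elimination argument shows that the products $V_t\otimes\cdots\otimes W_t$ are linearly independent. The tensor is then unfolded into a matrix $\mathcal A$. A second lemma splits the first factor matrix orthogonally as $\mathcal AZ+H$ and deduces $H=0$ from a norm identity.

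2. One can project each $U_t$ orthogonally onto the solution space of the constraint, a standard device in tensor approximation (cf. [3, 4]). This proves the constraint for the sum $A_r$. Passing to its factors takes a separate theorem on exact decompositions ([9, Theorem 2.1], [1, Proposition 2.1]), again proved by elimination.

3. One can prove the independence lemma and then solve the normal equations for the $U_t$, as in the alternating least squares method of Carroll and Chang and of Harshman (see [7, Section 3.4]). A pseudoinverse does not replace the lemma, since it describes only one of possibly many solutions.

Each route consists of two arguments, one that lowers the error and one that removes a term. In this paper one construction does both: we project every slice of $A$ onto the span of the products $V_t\otimes\cdots\otimes W_t$. The elimination argument, the splitting of the factor matrix and the normal equations are then unnecessary.

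The ingredients are classical, and the third route is the closest to ours. Projection onto this span underlies alternating least squares and is used explicitly in [6, Section 3.3]. The link between tensor rank and spans containing the slices is recorded in [2, Proposition 14.45] and [1, Proposition 2.4]. Our contribution is only to combine these ideas so that one comparison yields both the independence and a formula for the factors. No result from these references is used in the proof.

## 2. Tensors and their slices

Fix the field $\mathbb R$ or $\mathbb C$ and finite index sets $I,J,\dots,K$, at least two in number. A tensor is an array $A=[A_{ij\dots k}]$ indexed by these sets, and $\|A\|_F$ is the Euclidean norm of its entries.

Let $\mathcal T_r$ consist of the tensors that can be written as

$$A_r=\sum_{t=1}^r U_t\otimes V_t\otimes\cdots\otimes W_t, \qquad\text{that is,}\qquad (A_r)_{ij\dots k}=\sum_{t=1}^r U_{it}V_{jt}\cdots W_{kt}. \tag{2.1}$$

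In particular, $\mathcal T_0=\{0\}$. Following [9], we call $A_r\in\mathcal T_r$ a *minimal approximation* of tensor rank $r$ to $A$ if

$$\|A-B\|_F\ge\|A-A_r\|_F\quad\text{for all } B\in\mathcal T_m,\ \ 0\le m\le r,\quad\text{with strict inequality when } m<r. \tag{2.2}$$

Such an approximation need not exist [3]. As in [9], the theorem applies whenever it does.

The *slice* $A(i)$ is the array obtained from $A$ by fixing the first index at $i$. In this notation, (2.1) reads

$$A_r(i)=\sum_{t=1}^r U_{it}G_t \quad (i\in I),\qquad\text{where } G_t=V_t\otimes\cdots\otimes W_t, \tag{2.3}$$

and the definition of the norm reads

$$\|A-B\|_F^2=\sum_{i\in I}\|A(i)-B(i)\|_F^2. \tag{2.4}$$

We use one textbook fact. If $L$ is a subspace of a finite-dimensional inner product space, then every vector $X$ has a unique nearest point in $L$, its orthogonal projection, and this point depends linearly on $X$.

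## 3. Factors of minimal approximations

**Theorem 3.1** (Tyrtyshnikov [9]). *Let $A_r$, written in any way in the form (2.1), be a minimal approximation of tensor rank $r$ to a real or complex tensor $A$. If scalars $c_i$ satisfy $\sum_{i\in I}c_iA(i)=0$, then*

$$\sum_{i\in I}c_iU_{it}=0\quad(1\le t\le r)\qquad\text{and}\qquad\sum_{i\in I}c_iA_r(i)=0.$$

*Proof.* Let $L$ be the span of $G_1,\dots,G_r$, and number the terms so that $G_1,\dots,G_m$ is a basis of $L$. The orthogonal projection onto $L$ has the form $X\mapsto\sum_{t=1}^m f_t(X)G_t$ with linear functionals $f_t$. Project every slice of $A$ to obtain a tensor $B\in\mathcal T_m$:

$$B(i)=\sum_{t=1}^m f_t(A(i))\,G_t. \tag{3.1}$$

The slices of $A_r$ also lie in $L$, so by (2.4) either $B=A_r$ or $B$ is strictly closer to $A$ than $A_r$ is. Minimality (2.2) therefore forces $B=A_r$ and $m=r$.

Thus (2.3) and (3.1) expand the same slice in the same basis, and $U_{it}=f_t(A(i))$. By linearity,

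$$\sum_{i\in I}c_iU_{it}=f_t\Big(\sum_{i\in I}c_iA(i)\Big)=0,$$

and (2.3) then gives $\sum_{i\in I}c_iA_r(i)=0$. $\square$

Permuting the indices changes neither the norm nor the number of terms. Hence the theorem applies equally to $V_t,\dots,W_t$, each with the constraints of its own direction.

**Corollary 3.1** ([9]). *If the blocks of a real or complex matrix $A$ obey (1.1), and (1.2) is a minimal approximation to $A$ in the Frobenius norm, then $\sum_{i,j}c_{ij}(U_t)_{ij}=0$ for every $t$.*

*Proof.* Treat the row and column indices of each Kronecker factor as one index. This preserves the norm, turns (1.2) into (2.1), and turns the blocks of $A$ into its slices. Now apply Theorem 3.1. $\square$

For example, the factors of a minimal approximation to a multilevel Toeplitz matrix are Toeplitz, provided that their orders are the level sizes.

The proof also uses less about the norm than the first two routes of Section 1, which rely on orthogonality in the index $i$. From (2.4) we needed only that the total error is a strictly increasing function of each slice error $\|A(i)-B(i)\|_F$. So, for constraints in the first direction, the same proof works when minimality is defined by any such function, for instance by $\sum_i\|A(i)-B(i)\|_F$. With this error, orthogonal projection onto the constraint space can make an approximation worse. Indeed, for scalar slices and the constraint $x_1+x_2+x_3=0$, it sends the residual $(1,0,0)$, of size $1$, to $(2/3,-1/3,-1/3)$, of size $4/3$.

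Finally, the results on exact decompositions that precede the main theorem in [9] follow from the same argument. Suppose that $A=A_r$ and that $A$ has no shorter decomposition. Its slices already lie in $L$, so no projection is needed, and we may take the $f_t$ to be the coordinate functionals on $L$. Then $A=B\in\mathcal T_m$, whence $m=r$ and $U_{it}=f_t(A(i))$. This recovers, over any field, the independence of the $G_t$ [9, Lemma 2.2] and the preservation of constraints in minimal decompositions [9, Theorem 2.1].
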